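# MEASUREMENT ERRORS REGRESSION UNDER EVERY DESIGN ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar covariate with values in $[0,1]$ is observed with an independent error, which has a known bounded density and is ordinary smooth of order $\beta$. The regression function has known Hölder smoothness $s$. The distribution of the covariate is unknown and may be discrete or singular. We show that the minimax squared error for the regression curve, averaged over the design, is of order $n^{-\min\{1/2,\,2s/(2s+2\beta+1)\}}$. For $s>1/4$, the residual variance has minimax rate $n^{-\min\{1/2,\,4s/(4s+4\beta+1)\}}$. So does the effect of an exposure in a partially linear model with the covariate as confounder, if the exposure has an equally smooth regression and a residual variance bounded away from zero. For $s\le1/4$, the optimal exponent for the residual variance is $2s/(2\beta+1)$, while a constant conditional variance restores the former rate. The lower bounds require a regularity condition on the errors, which the double exponential distribution satisfies. At the two values of $s$ where the exponents reach $1/2$, the bounds match up to logarithmic factors. Confidence intervals for the residual variance are given when $s>\beta+1/4$.

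---

*Abbreviated title.* Measurement errors under every design

*AMS subject classification.* Primary 62G20. Secondary 62G08, 62C20.

*Key words and phrases.* Confounding; Deconvolution; Distribution-free estimation; Errors-in-variables; Minimax rate; Residual variance.

## 1 Introduction

When a risk factor is measured with error, an investigator usually wants to know three things: how the response depends on the true factor, how much variation that factor leaves unexplained, and whether a second exposure still has an effect after adjustment for it. Little is known in advance about the distribution of the true factor. Many subjects may be unexposed, and the rest may be concentrated near a few doses. Measurement error hides these features, so assumptions that exclude them are hard to check.

Formally, let $Y$ be a response and $X^\circ\in[0,1]$ a covariate whose distribution $\mu$ is called the *design*. We observe $n$ independent copies of $(X,Y)$, where $X=X^\circ+\varepsilon$, and $\varepsilon$ has a known distribution and is independent of $(X^\circ,Y)$. The main quantities of interest are

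$$m(x)=E(Y\mid X^\circ=x),\qquad \sigma^2=E\{Y-m(X^\circ)\}^2 .$$

Fan, Truong and Wang (1990) estimate $m$ by a deconvoluting kernel. For their confidence intervals they assume a constant conditional variance and estimate it by averaging $\{Y_i-\hat m(X_i)\}^2$ over $X_i\in[a,b]$. However, when $\hat m$ is uniformly consistent on $[a,b]$, this average converges to

$$\sigma^2+E\left[\{m(X^\circ)-m(X)\}^2\mid a\le X\le b\right].$$

The second term is omitted in the proof of their Corollary 1. It is the effect described in their own Section 2.4: an error in the covariate acts like an additional error in the response. This raises the question of how accurately the two kinds of error can be separated, and what must be assumed about the unobserved design to do so.

The standard theory for $m$ assumes a smooth design density, positive where $m$ is estimated. See Fan and Truong (1993), Comte and Taupin (2007), Delaigle, Fan and Carroll (2009) and Kato and Sasaki (2019). Delaigle and Hall (2011) study variance estimation for designs with a smooth density. Butucea (2007) obtained the exponent $4s/(4s+4\beta+1)$ for the integrated square of a deconvolved density. The functional $\sigma^2=EY^2-\int m^2d\mu$ is different, because the data estimate the measures $m\mu$ and $\mu$, and one must divide by the second.

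Without measurement error, there is a distribution-free theory for $m$ (Györfi et al., 2002). Variance estimation under rough designs is studied by Robins et al. (2008), Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). Those methods use the exact positions of the covariates. We know of no earlier minimax rates under measurement error for an unrestricted design.

Our main tool is a cascade of local polynomial fits. Each fit corrects the previous, coarser one, and needs only a crude estimate of the design at its own scale. The result has small bias under every design.

Section 2 describes the estimators. Section 3 gives the rates of convergence, and Section 4 treats confidence intervals. Concluding remarks are in Section 5, and all proofs are in Section 6.

## 2 Methods

### 2.1 Corrected Functions

Let $f_\varepsilon$ and $\phi_\varepsilon$ be the density and characteristic function of $\varepsilon$. Suppose that $|\phi_\varepsilon(t)|$ decays no faster than $|t|^{-\beta}$ (Condition 1 below). For a sufficiently smooth $g$ with compact support, put $\mathcal Fg(t)=\int e^{-itx}g(x)\,dx$ and

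$$g^*(x)=\frac1{2\pi}\int e^{itx}\,\frac{\mathcal Fg(t)}{\phi_\varepsilon(t)}\,dt .$$

Then

$$E\{g^*(X)\mid X^\circ,Y\}=g(X^\circ).\tag{2.1}$$

This correction is also the basis of the local polynomial estimator of Delaigle, Fan and Carroll (2009).

**Example 2.1: Double Exponential Errors.** If $\phi_\varepsilon(t)=(1+c^2t^2)^{-1}$, then $\beta=2$ and $g^*=g-c^2g''$.

### 2.2 A Cascade of Local Polynomial Fits

Fix an integer $\ell\ge\beta+4$, and let $\psi$ be the $\ell$-fold convolution of the indicator of $[0,1]$. The B-spline $\psi_{jb}(x)=\psi(2^jx-b)$ has support $S_{jb}=2^{-j}[b,b+\ell]$. On $[0,1]$, only the indices in $I_j=\{1-\ell,\dots,2^j-1\}$ contribute, and these functions sum to one. Put $c_i=2^{1-\ell}\binom{\ell}{i}$ for $0\le i\le\ell$, and $c_i=0$ otherwise. Then

$$\psi_{j-1,a}=\sum_b c_{b-2a}\psi_{jb},\qquad \sum_a c_{b-2a}=1.\tag{2.2}$$

If $c_{b-2a}>0$, then $S_{jb}\subset S_{j-1,a}$, and $b\in I_j$ implies $a\in I_{j-1}$.

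Let $k$ be the largest integer strictly below $s$. In the cell $(j,b)$, identify a polynomial of degree at most $k$ with its coefficient vector in the basis $z_{jb}(x)=((2^jx-b)^i)_{0\le i\le k}$. The local normal equations involve

$$G_{jb}=\int\psi_{jb}\,z_{jb}z_{jb}^T\,d\mu,\qquad v_{jb}=\int\psi_{jb}\,z_{jb}\,m\,d\mu .$$

The matrix $G_{jb}$ may be singular or nearly so.

The estimator has one tuning exponent $\rho>0$. Let $J$ be the largest integer with $2^J\le n^{1/(2\beta+2\rho+1)}$. For $0\le j\le J$, set

$$\omega_j=1+\min(j,J-j),\quad n_j=\Big\lfloor\frac n{24\omega_j^2}\Big\rfloor,\quad e_j=\frac{2^{j(\beta-1/2)}}{\sqrt{n_j}},\quad\lambda_j=2^{j\rho}e_j .\tag{2.3}$$

Assign two subsamples of size $n_j$ to level $j$, with all subsamples disjoint. This uses less than a third of the data.

From the first subsample, let $\hat G_{jb}$ and $\hat v_{jb}$ be the averages of $(\psi_{jb}z_{jb}z_{jb}^T)^*(X_i)$ and $Y_i(\psi_{jb}z_{jb})^*(X_i)$. They are unbiased by (2.1). From the second subsample, compute another copy of $\hat G_{jb}$, replace its negative eigenvalues by zero, and call the result $\tilde G_{jb}$.

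Starting with $\bar P_{0b}=0$, define polynomials for all integers $b$ by

$$P_{jb}=\bar P_{jb}+\Delta_{jb},\qquad \bar P_{j+1,b}=\sum_a c_{b-2a}P_{ja}.$$

Here the last sum is an average of functions, $\Delta_{jb}=0$ for $b\notin I_j$, and

$$\Delta_{jb}=(\tilde G_{jb}+\lambda_jI)^{-1}(\hat v_{jb}-\hat G_{jb}\bar P_{jb}),\qquad b\in I_j.\tag{2.4}$$

Put $\hat m_j=\sum_b\psi_{jb}P_{jb}$. The *cascade estimator* is $\hat m=\hat m_J$. By (2.2), with $\hat m_{-1}=0$,

$$\hat m_j-\hat m_{j-1}=\sum_{b\in I_j}\psi_{jb}\Delta_{jb}.\tag{2.5}$$

Coarse-to-fine fitting is familiar in numerical analysis; see Bornemann and Deuflhard (1996) and Lee, Wolberg and Shin (1997). Its role here is to retain the coarse fit in those directions where the noisy local normal equations carry no information.

### 2.3 The Residual Variance

Let $\hat m^{(1)}$ and $\hat m^{(2)}$ be cascade estimators computed from disjoint thirds of the data. From $n'=\lfloor n/3\rfloor$ further observations, form

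$$\hat\sigma^2=\frac1{n'}\sum_iL_i,\qquad L_i=Y_i^2-Y_i\,(\hat m^{(1)}+\hat m^{(2)})^*(X_i)+(\hat m^{(1)}\hat m^{(2)})^*(X_i).\tag{2.6}$$

Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. By (2.1), the mean of $L_i$ given the two fits is

$$\sigma^2+\langle\hat m^{(1)}-m,\ \hat m^{(2)}-m\rangle_\mu .\tag{2.7}$$

The use of two independent undersmoothed fits follows Newey and Robins (2018).

For (2.6), first replace $s$ by $\min(s,\beta+1/2)$. Then take $\rho=s-1/4$ if $s>1/4$, and any $\rho\in(0,s]$ otherwise.

## 3 Rates of Convergence

For $s>0$ and $A\ge1$, let $\mathcal P(s,A)$ contain all distributions of $(X^\circ,Y)$ such that $X^\circ\in[0,1]$, $EY^4\le A^4$, and $m$ agrees $\mu$-almost everywhere with a function on the real line satisfying

$$|m^{(i)}|\le A\quad(0\le i\le k),\qquad |m^{(k)}(x)-m^{(k)}(y)|\le A|x-y|^{s-k}.$$

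There is no further restriction on $\mu$, and the response may be continuous or binary.

**CONDITIONS**

1. The density $f_\varepsilon$ is bounded, and $|\phi_\varepsilon(t)|\ge c(1+|t|)^{-\beta}$ for all $t$ and some $c>0$.

2. For some $C$, we have $|\phi_\varepsilon(t)|\le C(1+|t|)^{-\beta}$ for all $t$, and $f_\varepsilon(x+u)\le Cf_\varepsilon(x)$ for all $x$ and $|u|\le1$. Moreover, $|f_\varepsilon^{(i)}(x)|\le Cf_\varepsilon(x)$ for $i\le\lceil\beta\rceil$ and all large $|x|$.

Condition 1 implies $\beta>1/2$, since $\phi_\varepsilon$ is square integrable. Condition 2 is needed only for lower bounds. Both hold for double exponential errors.

**Theorem 1.** *Under Conditions 1 and 2, if $s\ne\beta+1/2$, then*

$$\inf_{\hat m}\sup_{\mathcal P(s,A)}E\|\hat m-m\|_\mu^2\ \asymp\ n^{-\min\{1/2,\ 2s/(2s+2\beta+1)\}} .$$

*At $s=\beta+1/2$, the risk is between constant multiples of $n^{-1/2}$ and $n^{-1/2}(\log n)^3$. The upper bounds are attained by the cascade with $\rho=s$.*

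*For every $s>0$, the same estimator has risk $O(n^{-2s/(2s+2\beta+1)})$, uniformly over designs that are at least a fixed positive multiple of Lebesgue measure on $[0,1]$.*

Thus the rate of Fan and Truong (1993) needs no design assumption when $s<\beta+1/2$, and does need one when $s>\beta+1/2$. The limit $n^{-1/2}$ has a simple cause. A group containing a fraction $n^{-1/2}$ of the subjects is masked by the measurement errors of the others.

Next let

$$r_n=n^{-\min\{1/2,\ 4s/(4s+4\beta+1)\}},\qquad \mathcal R_n(\mathcal P)=\inf_{\hat\sigma^2}\sup_{\mathcal P}\{E(\hat\sigma^2-\sigma^2)^2\}^{1/2}.$$

Let $\mathcal P_0(s,A)$ be the subclass of $\mathcal P(s,A)$ in which $\operatorname{var}(Y\mid X^\circ)$ is almost surely constant.

**Theorem 2.** *Assume Conditions 1 and 2, and let $s\ne\beta+1/4$.*

*(i) If $s>1/4$, then $\mathcal R_n(\mathcal P(s,A))\asymp r_n$, and (2.6) attains this rate. The lower bound holds even if the design is known to be uniform.*

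*(ii) If $s\le1/4$, then $\mathcal R_n(\mathcal P(s,A))=n^{-2s/(2\beta+1)+o(1)}$.*

*(iii) For every $s>0$, $\mathcal R_n(\mathcal P_0(s,A))\asymp r_n$.*

*At $s=\beta+1/4$, parts (i) and (iii) hold with an extra factor $(\log n)^3$ in the upper bound.*

For $s>1/4$, an arbitrary unknown design therefore gives the same exponent as a known uniform one. For $s<1/4$, it gives a strictly smaller exponent unless the conditional variance is constant.

The same rate governs adjustment for a mismeasured confounder. Let an exposure $Z$ be observed exactly, with $\varepsilon$ independent of $(X^\circ,Y,Z)$, and suppose that

$$E(Y\mid Z,X^\circ)=\theta Z+g(X^\circ).\tag{3.1}$$

**Corollary 1.** *Assume Conditions 1 and 2, and let $s>1/4$ and $0<v_0\le1/2$. Consider all models (3.1) in which $(X^\circ,Y)$ and $(X^\circ,Z)$ have distributions in $\mathcal P(s,A)$ and $E\operatorname{var}(Z\mid X^\circ)\ge v_0$. The minimax root mean squared error for $\theta$ is of order $r_n$, up to a factor $(\log n)^3$ when $s=\beta+1/4$.*

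**Example 2.1: Double Exponential Errors (cont'd).** With two bounded derivatives, as in Fan, Truong and Wang (1990), the squared error rate for the curve is $n^{-4/9}$. The rate for $\sigma^2$ and $\theta$ is $n^{-8/17}$. Root-$n$ estimation of these two quantities is possible for $s>9/4$ and impossible for $s<9/4$.

For comparison, we record the simpler answer for normal errors. Its proof uses polynomial approximation, in the spirit of Meister (2007).

**Theorem 3.** *If $\varepsilon\sim N(0,\sigma_0^2)$ with $\sigma_0>0$ known, then $\mathcal R_n(\mathcal P(s,A))$ and $\mathcal R_n(\mathcal P_0(s,A))$ are both of order $(\log\log n/\log n)^{2s}$.*

## 4 Confidence Intervals

If the design has gaps, the values of $m$ in those gaps are not identified. The fitted values there still affect the variance of (2.6), so we studentize. Let $\hat V^2$ be the sample variance of the $L_i$.

**Theorem 4.** *Assume Condition 1 and $s>\beta+1/4$. For each fixed distribution in $\mathcal P(s,A)$ under which $\{Y-m(X^\circ)\}^2$ is not almost surely constant,*

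$$\sqrt{n'}\,\frac{\hat\sigma^2-\sigma^2}{\hat V}\longrightarrow N(0,1).$$

Consequently,

$$\sigma^2\in\hat\sigma^2\pm z_{1-\alpha/2}\,\hat V/\sqrt{n'}$$

with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile. This holds for each design, whether continuous, discrete or singular. We do not claim that the coverage converges uniformly over designs.

## 5 Conclusions

For a bounded scalar covariate with ordinary smooth errors, the usual assumptions on the design density can largely be removed. For the curve, their removal changes the optimal exponent only when $s>\beta+1/2$. For the residual variance, it does so only when $s<1/4$. The threshold for separating the two kinds of error at the root-$n$ rate is $s=\beta+1/4$.

Several questions remain. We have not determined the logarithmic factors at the two thresholds, or the $n^{o(1)}$ factor in Theorem 2(ii). The estimators use the value of $s$, and their sample splitting was chosen for the proofs and not for efficiency. Finally, Lemma 2 below relies on Rolle's theorem, so several covariates would require a further idea.

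## 6 Appendix—proofs

Throughout, $n$ is large, and the constants $c,C$ do not depend on $n$, $j$, $b$ or the distribution in $\mathcal P(s,A)$. Write $\|g\|_\alpha^2=\int(1+|t|)^{2\alpha}|\mathcal Fg|^2$. By Condition 1 and Plancherel's identity,

$$E\{g^*(X)^2\mid X^\circ,Y\}\le C\|g\|_\beta^2 .\tag{6.1}$$

For a polynomial $P$ in cell $(j,b)$, let $|P|$ be the Euclidean norm of its coefficients. This norm is equivalent to $\sup_{S_{jb}}|P(x)|$, uniformly in $j$ and $b$. Matrix norms are operator norms.

### 6.1 Two Lemmas

**Lemma 1.** *Let $g_b$ be supported in $S_{jb}$, with $|g_b^{(i)}|\le2^{ij}t_b$ for $i\le\ell-2$. Then, for $0\le\alpha\le\ell-2$,*

$$\Big\|\sum_bg_b\Big\|_\alpha^2\le C2^{j(2\alpha-1)}\sum_bt_b^2,\qquad \sup|g_b^*|\le C2^{j\beta}t_b .$$

*Proof.* For integer $\alpha$, the first bound follows from the bounded overlap of the supports. Hölder's inequality extends it to the other $\alpha$. The second follows from $|\mathcal Fg_b(t)|\le Ct_b2^{-j}(1+2^{-j}|t|)^{2-\ell}$ and Condition 1. ∎

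The next lemma says that univariate least squares is stable under every design.

**Lemma 2.** *For each $b\in I_j$, there is a polynomial $T_{jb}$ of degree at most $k$ such that*

$$G_{jb}T_{jb}=v_{jb},\qquad\sup_{S_{jb}}|m-T_{jb}|\le C2^{-js}.$$

*Proof.* Put $\nu=\psi_{jb}\mu$. If $\nu$ has at most $k+1$ support points, let $T$ interpolate $m$ at $k+1$ distinct points of $S_{jb}$ that include them. Otherwise let $T$ be the projection of $m$ in $L^2(\nu)$ onto polynomials of degree at most $k$. In both cases $G_{jb}T=v_{jb}$.

In the second case too, $m-T$ has $k+1$ distinct zeros in $S_{jb}$. If it had at most $k$, a polynomial $Q$ of degree at most k with roots at its sign changes would make $Q(m-T)$ positive except at those zeros. This contradicts $\int Q(m-T)\,d\nu=0$.

By Rolle's theorem, each derivative of $m-T$ of order at most $k$ vanishes somewhere in $S_{jb}$. Since $T^{(k)}$ is constant, $|(m-T)^{(k)}|\le C2^{-j(s-k)}$ on $S_{jb}$. Integrating $k$ times completes the proof. ∎

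### 6.2 Analysis of the Cascade

Define

$$a_j=2^je_j\asymp\omega_jn^{-1/2}2^{j(\beta+1/2)},\qquad R_{jb}=(\tilde G_{jb}+\lambda_jI)^{-1},$$

$$\gamma_j=\max\Big\{1,\ \max_{b\in I_j}\frac{\|\tilde G_{jb}-G_{jb}\|}{\lambda_j}\Big\},\qquad\Gamma=\prod_{j=0}^J\gamma_j,\qquad\pi_j=\lambda_j\max_{b\in I_j}\|G_{jb}^{1/2}R_{jb}\|^2 .$$

Note that $a_J\asymp2^{-J\rho}$. Let $E'$ denote expectation given all the matrices $\tilde G_{jb}$. We write $\lesssim$ for an inequality up to a factor $C\Gamma^p$, with $p$ fixed.

**Proposition 1.** *Assume Condition 1 and $0<\rho\le s$. If $s>1$, assume also that $\rho>1/2$. Then every moment of $\Gamma$ is uniformly bounded, and the following hold.*

*(a) $\pi_j\le\gamma_j$. If all nonzero eigenvalues of the matrices $G_{jb}$ at level $j$ are at least $\kappa_j$, then $\pi_j\lesssim\lambda_j/\kappa_j$.*

*(b) Let $B=E'\hat m-m$, and let $\Sigma$ be the conditional covariance operator of $\hat m$ in $L^2(\mu)$. Then*

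$$\|B\|_\mu\lesssim2^{-Js}+\sum_j\{\pi_ja_j2^{-j(2s-\rho)}\}^{1/2},$$

$$\operatorname{tr}\Sigma\lesssim\sum_j\pi_ja_j2^{-j\rho},\qquad\|\Sigma\|_{HS}\lesssim\sum_j\pi_ja_j2^{-j(\rho+1/2)},$$

*where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.*

*(c) If $\rho<\beta+1/2$ and $0\le\alpha\le\ell-2$, then two independent cascades satisfy*

$$\{E\|\hat m^{(1)}\|_\alpha^2\}^{1/2}+\{E\|\hat m^{(1)}\hat m^{(2)}\|_\alpha^2\}^{1/2}\le C\sum_{j=0}^J2^{j(\alpha-\rho)} .$$

*Proof.* **Step 1: moments of $\Gamma$.** Removing negative eigenvalues does not increase the Frobenius distance to $G_{jb}$. Also $2^j\le n_j$. Rosenthal's inequality, (6.1) and Lemma 1 give, for $q\ge2$,

$$E\|\tilde G_{jb}-G_{jb}\|^q\le C_q\{e_j^q+n_j^{1-q}2^{j(q\beta-1)}\}\le2C_qe_j^q .$$

Given $p$, choose $q\ge\max(p,2,2/\rho)$. Then $E\gamma_j^p\le1+C2^{j(1-q\rho)}\le1+C2^{-j}$. Since the $\gamma_j$ are independent, $E\Gamma^p\le C$.

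**Step 2: matrix bounds.** We drop the indices. Since $G\preceq\gamma(\tilde G+\lambda I)$, the eigenvalues of $G^{1/2}RG^{1/2}$ lie in $[0,\gamma]$, and $RGR\preceq\gamma R$. Hence

$$|G^{1/2}(I-RG)u|\le\gamma|G^{1/2}u|,\qquad\|G^{1/2}R\|^2\le\gamma/\lambda .\tag{6.2}$$

The identity $I-RG=R(\lambda I+\tilde G-G)$ gives

$$\|G^{1/2}(I-RG)\|^2\le4\gamma^2\pi\lambda,\qquad\|RG\|\le3\gamma .\tag{6.3}$$

Part (a) follows, using $\|G^{1/2}R\|^2\le\|GR\|^2/\kappa_j$ for its second assertion.

**Step 3: the error recursion.** For $b\in I_j$, put $U_{jb}=P_{jb}-T_{jb}$. As in Section 2.2, a bar denotes the weighted average of the polynomials from the previous level, and is zero at level zero. By Lemma 2, $D_{jb}=\bar T_{jb}-T_{jb}$ satisfies $|D_{jb}|\le C2^{-js}$. Put

$$\zeta_{jb}=(\hat v_{jb}-v_{jb})-(\hat G_{jb}-G_{jb})\bar P_{jb}.$$

Since $v=GT$, equation (2.4) becomes

$$\Delta=-RG(\bar U+D)+R\zeta,\qquad U=(I-RG)\bar U+(I-RG)D+R\zeta .\tag{6.4}$$

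Given the earlier levels and all the $\tilde G$, the vector $\zeta_j=(\zeta_{jb})_b$ has mean zero. For fixed polynomials $Q_b$, the sum $\sum_bQ_b^T\zeta_{jb}$ is a centered average of $n_j$ terms of the form

$$Y\Big(\sum_b\psi_{jb}Q_b\Big)^*(X)-\Big(\sum_b\psi_{jb}Q_b\bar P_{jb}\Big)^*(X).$$

Thus (6.1) and Lemma 1 yield

$$E'\Big(\sum_bQ_b^T\zeta_{jb}\Big)^2\le Ce_j^2\sum_b|Q_b|^2\,(1+E'|\bar P_{jb}|^2).\tag{6.5}$$

For an array $Q=(Q_b)_{b\in I_j}$, define the seminorm

$$[Q]_j^2=\sum_bQ_b^TG_{jb}Q_b=\sum_b\int\psi_{jb}Q_b^2\,d\mu .$$

By (2.2) and convexity,

$$[\bar Q]_{j+1}\le[Q]_j,\qquad\Big\|\sum_b\psi_{jb}Q_b\Big\|_\mu\le[Q]_j.\tag{6.6}$$

Together with (6.2), this shows that an error introduced at any level is propagated linearly, and is enlarged by at most the factor $\Gamma$. By (6.3) and the definition of $\pi_j$, the two errors introduced at level $j$ satisfy

$$[(I-RG)D]_j^2\le C\gamma_j^2\pi_ja_j2^{-j(2s-\rho)},\qquad[R\zeta]_j^2\le\frac{\pi_j}{\lambda_j}|\zeta_j|^2.\tag{6.7}$$

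**Step 4: the polynomials stay bounded.** Put

$$M_j=1+\sup_b\Big\{E'\sup_{S_{jb}}P_{jb}^2\Big\}^{1/2},\qquad V_j=\{E'[U_j]_j^2\}^{1/2},\qquad w_j=(a_j2^{-j\rho})^{1/2},$$

with $M_{-1}=1$ and $V_{-1}=0$. We claim that

$$M_j\lesssim1,\qquad V_j\lesssim\sum_{i\le j}w_i .\tag{6.8}$$

Since $\rho\le s$, relations (6.2)–(6.7) give

$$E'|\Delta_{jb}|^2\le C\gamma_j^2\{\lambda_j^{-1}E'(\bar U_{jb}^TG_{jb}\bar U_{jb})+2^{-2j\rho}M_{j-1}^2\},\tag{6.9}$$

and therefore

$$\begin{aligned}V_j&\le\gamma_j^2\{V_{j-1}+Cw_jM_{j-1}\},\\ M_j&\le\gamma_j^2\{(1+C2^{-j\rho})M_{j-1}+C\lambda_j^{-1/2}V_{j-1}\}.\end{aligned}\tag{6.10}$$

Moreover, $\omega_i\le(1+j-i)\omega_j$ for $i\le j$, so

$$w_i^2/\lambda_j\le C(1+j-i)\,2^{j(1-2\rho)}\,2^{-(j-i)(\beta+1/2-\rho)}.\tag{6.11}$$

Suppose first that $\rho>1/2$. The exponent of 2 in (6.11) is linear in $i$, with endpoint values $j(1-2\rho)$ and $j(1/2-\beta-\rho)$. Hence $\lambda_j^{-1/2}\sum_{i<j}w_i\le C2^{-cj}$. Let $(V_j^0,M_j^0)$ solve (6.10) with equality and with every $\gamma_j=1$. Then

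$$V_j^0\le CM_{j-1}^0\sum_{i\le j}w_i,\qquad M_j^0\le(1+C2^{-cj})M_{j-1}^0 .$$

So $M_j^0\le C$. By induction, $V_j\le\Gamma^2V_j^0$ and $M_j\le\Gamma^2M_j^0$, which proves (6.8).

Suppose next that $s\le1$. The polynomials are then constants, and $|1-RG|\le\gamma$. For $u_j=\max_{b\in I_j}(E'U_{jb}^2)^{1/2}$, relations (6.4) and (6.5) give

$$1+u_j\le\gamma_j(1+C2^{-j\rho})(1+u_{j-1}).$$

Thus $u_j\lesssim1$. The $P_{jb}$ with $b\notin I_j$ are zero or averages of earlier ones, so $M_j\lesssim1$. The first line of (6.10) completes the proof of (6.8).

**Step 5: proof of (b).** On $[0,1]$,

$$\hat m-m=\sum_b\psi_{Jb}U_{Jb}+\sum_b\psi_{Jb}(T_{Jb}-m).$$

The second sum is nonrandom and bounded by $C2^{-Js}$. Iterating (6.4) expresses the first as the sum of the propagated errors $(I-RG)D$ and $R\zeta$. The propagation maps are fixed under $E'$, so the terms $R\zeta$ have mean zero. The bound for $B$ now follows from (6.7).

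The contributions of different $\zeta_j$ are uncorrelated, so $\Sigma=\sum_j\Sigma_j$. The operator $\Sigma_j$ has rank at most $C2^j$. By (6.5), (6.7) and (6.8),

$$\|\Sigma_j\|\lesssim\pi_je_j^2/\lambda_j=\pi_ja_j2^{-j(\rho+1)} .$$

Multiplying by the rank bounds the trace, and multiplying by its square root bounds the Hilbert–Schmidt norm.

**Step 6: proof of (c).** If $\rho<\beta+1/2$, summing (6.9) over $b$ and using (6.8) and (6.11) gives

$$\sum_bE|\Delta_{jb}|^2\le C2^{j(1-2\rho)}.$$

By (2.5) and Lemma 1, $E\|\hat m_j-\hat m_{j-1}\|_\alpha^2\le C2^{2j(\alpha-\rho)}$. For the product, the increment at level $j$ is

$$\sum_b\psi_{jb}\{\Delta_{jb}^{(1)}\hat m_j^{(2)}+\Delta_{jb}^{(2)}\hat m_{j-1}^{(1)}\}.$$

On $S_{jb}$, the $i$th derivative of $\hat m_j^{(2)}$ is at most $C2^{ij}\sum_{|b'-b|<\ell}|P_{jb'}^{(2)}|$. The same holds for $\hat m_{j-1}^{(1)}$ with $\bar P_{jb'}^{(1)}$. Lemma 1, (6.8) and the independence of the cascades give the same bound for this increment. Summing over $j$ proves (c). ∎

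### 6.3 Upper Bounds in Theorems 1 and 2

*Theorem 1.* Take $\rho=s$. Proposition 1 gives

$$E\|\hat m-m\|_\mu^2\le C2^{-2Js}+Cn^{-1/2}\Big\{\sum_{j=0}^J\omega_j^{1/2}2^{j(\beta+1/2-s)/2}\Big\}^2 .$$

If $s<\beta+1/2$, the sum has the order of its last term, and the risk is $O(2^{-2Js})$. If $s>\beta+1/2$, the sum is bounded. At equality, its square is $O(J^3)$. Since $2^J\asymp n^{1/(2s+2\beta+1)}$, the stated bounds follow.

Now suppose that $\mu$ is at least a positive multiple of Lebesgue measure. Each $S_{jb}$ with $b\in I_j$ contains a dyadic subinterval of $[0,1]$ of length $2^{-j}$, so $G_{jb}\succeq c2^{-j}I$. Thus $\pi_j\lesssim a_j2^{js}$, and the risk is at most $C2^{-2Js}+C(\sum_ja_j)^2\le C2^{-2Js}$.

*Theorem 2(i) and (ii).* Replacing $s$ by $\min(s,\beta+1/2)$ only enlarges the class, after a change of $A$. It ensures that $\rho<\beta+1/2$. Conditionally on the matrices $\tilde G$ of both cascades,

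$$E'\langle\hat m^{(1)}-m,\hat m^{(2)}-m\rangle_\mu^2=\langle B_1\otimes B_1+\Sigma_1,\ B_2\otimes B_2+\Sigma_2\rangle_{HS}\le\prod_{i=1}^2(\|B_i\|_\mu^2+\|\Sigma_i\|_{HS}).\tag{6.12}$$

By (6.1) and Proposition 1(c), the root mean squared difference between $\hat\sigma^2$ and (2.7) is at most $Cn^{-1/2}\sum_j2^{j(\beta-\rho)}$. Consequently,

$$\{E(\hat\sigma^2-\sigma^2)^2\}^{1/2}\le C2^{-2Js}+\frac C{\sqrt n}\Big\{\sum_j\omega_j^{1/2}2^{j(\beta+1/2+\rho-2s)/2}\Big\}^2+\frac C{\sqrt n}\sum_j\omega_j2^{j(\beta-\rho)} .$$

For $\rho=s-1/4$, both $\beta+1/2+\rho-2s$ and $\beta-\rho$ equal $\beta+1/4-s$. If this number is positive, the bound is $O(2^{-2Js})=O(r_n)$. If it is negative, the bound is $O(n^{-1/2})$. If it is zero, the bound is $O(n^{-1/2}J^3)$.

For $s\le1/4$, the bound is $O(2^{-2Js})=O(n^{-2s/(2\beta+2\rho+1)})$, and $\rho>0$ may be arbitrarily small.

*Theorem 2(iii).* Only $s\le1/4$ remains. We use a corrected version of the pair-difference estimator (see Shen et al., 2020). Take $h=2^{-j}\asymp n^{-2/(4s+4\beta+1)}$. For $i=0,1,2$, let $F_i$ be the vector with entries $E\{Y^i\psi_{jb}(X^\circ)\}$, $b\in I_j$, and put $S=|F_0|^2$. The entries of $F_0$ sum to one, so $S\ge ch$. Constant conditional variance gives $|F_i|^2\le CS$ and

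$$F_2^TF_0-F_1^TF_1=S\{\sigma^2+O(h^{2s})\}.$$

Estimate each $F_i$ twice, by averaging $Y^i\psi_{jb}^*(X)$ over each half of the sample. By (6.1) and Lemma 1, the covariance matrices have norm at most $Ce^2$, where $e^2=n^{-1}h^{1-2\beta}$. Estimate $F_2^TF_0$, $F_1^TF_1$ and $S$ using one factor from each half. These estimates are unbiased, and their variances divided by $S^2$ are at most

$$C\frac{e^2S+e^4/h}{S^2}\le C(n^{-1}h^{-2\beta}+n^{-2}h^{-4\beta-1})\le C(h^{2s+1/2}+h^{4s})\le Ch^{4s}.$$

Form the corresponding ratio and truncate it to $[0,A^2]$. Its denominator is below $S/2$ with probability $O(h^{4s})$. Hence its mean squared error is $O(h^{4s})=O(r_n^2)$. ∎

### 6.4 Lower Bounds in Theorems 1 and 2

We use two standard facts (Tsybakov, 2009, Chapter 2). First, if two priors give sample distributions at bounded $\chi^2$ distance, the minimax error is at least a constant times the separation of their targets. Second, by Assouad's lemma, if neighboring vertices of a hypercube give sample distributions at bounded $\chi^2$ distance, every estimator misses a fixed fraction of the coordinates on average.

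Let $Y=\pm1$ and $|m|\le1/2$. One observation has density

$$p(x,y)=\tfrac12\{f_\varepsilon*\mu(x)+y\,f_\varepsilon*(m\mu)(x)\}\ge\tfrac14f_\varepsilon*\mu(x).$$

**Lemma 3.** *Under Condition 2, for every design $\mu$ and every finite signed measure $\nu$ on $[0,1]$,*

$$\int\frac{(f_\varepsilon*\nu)^2}{f_\varepsilon*\mu}\le C\|\nu\|_{-\beta}^2 .$$

*Proof.* We have $f_\varepsilon*\mu\ge cf_\varepsilon$, and $f_\varepsilon$ is bounded away from zero on compact sets. On a fixed compact set, the bound therefore follows from Plancherel's identity. Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]$. For large $|x|$,

$$|f_\varepsilon*\nu(x)|\le C\|\nu\|_{-\beta}\,\|\chi f_\varepsilon(x-\cdot)\|_\beta\le C\|\nu\|_{-\beta}f_\varepsilon(x).$$

This bounds the rest of the integral. ∎

Let $q=\lceil\beta\rceil$, and define signs $\tau_i$ by

$$\prod_{l=0}^{q-1}(1-z^{2^l})=\sum_{i=0}^{2^q-1}\tau_iz^i .$$

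Half of them are positive. For an integer $N$, put $h=1/(2^qN)$ and

$$x_{bi}=(2^qb+i+\tfrac12)h,\qquad0\le b<N,\quad0\le i<2^q .$$

Let $\mu_0$ put mass $h$ at each of these points. Let $\nu_b$ put signed mass $h\tau_i$ at each point $x_{bi}$ of block $b$.

The Fourier transform of $\sum_bu_b\nu_b$ is bounded in modulus by $Ch\min(1,|ht|)^q\,|\sum_bu_be^{i2^qbht}|$. Substitute $v=ht$ and apply Parseval's identity on each period. Since $q\ge\beta>1/2$, we obtain

$$\Big\|\sum_bu_b\nu_b\Big\|_{-\beta}^2\le Ch^{2\beta+1}\sum_bu_b^2.\tag{6.13}$$

Fix a smooth function $0\le K\le1$, supported in $(-1/2,1/2)$, with $K(0)=1$. Put $\delta=c_0h^s$. For small $c_0$, every function

$$m(x)=\delta\sum_{b,i}y_{bi}K\{(x-x_{bi})/h\},\qquad|y_{bi}|\le2,\tag{6.14}$$

satisfies the smoothness constraints and $|m|\le1/2$. For $\xi\in\{-1,1\}^N$, let $m_\xi$ correspond to $y_{bi}=\xi_b\tau_i$. Then $m_\xi\mu_0=\delta\sum_b\xi_b\nu_b$.

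*Theorem 1.* Use the design $\mu_0$ with $h\asymp n^{-1/(2s+2\beta+1)}$. By Lemma 3 and (6.13), changing one sign gives a $\chi^2$ distance of at most $C\delta^2h^{2\beta+1}\le C/n$ per observation. Each changed sign contributes $4\delta^2/N$ to the squared $L^2(\mu_0)$ distance. Assouad's lemma gives risk at least $c\delta^2\asymp n^{-2s/(2s+2\beta+1)}$.

Next, put mass $n^{-1/2}$ at 1 and the remaining mass at 0, and compare $m(x)=\pm c_0K(x-1)$. By Lemma 3, the $\chi^2$ distance is $O(1/n)$ per observation. The squared $L^2(\mu)$ distance is $4c_0^2n^{-1/2}$. This gives the lower bound $cn^{-1/2}$.

*Theorem 2(i) and (iii).* Under any design, comparing $m\equiv1/4$ with $m\equiv1/4+n^{-1/2}$ gives the bound $cn^{-1/2}$.

Under $\mu_0$, compare $m=0$ with $m_\xi$ for uniformly distributed $\xi$. This is the usual sign-mixture argument, as in Butucea (2007). The conditional variances are the constants $1$ and $1-\delta^2$, so all these models belong to $\mathcal P_0(s,A)$. Put

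$$H_{bb'}=\int\frac{(f_\varepsilon*\nu_b)(f_\varepsilon*\nu_{b'})}{f_\varepsilon*\mu_0}.$$

Lemma 3 and (6.13) give $\|H\|\le Ch^{2\beta+1}$. With $\xi'$ an independent copy of $\xi$, the distance for the whole sample satisfies

$$1+\chi^2=E(1+\delta^2\xi^TH\xi')^n\le E\exp(n^2\delta^4|H\xi|^2/2)\le\exp(Cn^2h^{4s+4\beta+1}).\tag{6.15}$$

Choosing $h\asymp n^{-2/(4s+4\beta+1)}$ gives the bound $c\delta^2\asymp n^{-4s/(4s+4\beta+1)}$.

For the uniform design, $m_\xi(x)\,dx$ is the convolution of $m_\xi\mu_0$ with $h^{-1}K(\cdot/h)$. This convolution does not increase the norm in (6.13), so (6.15) still holds. The difference in $\sigma^2$ is now $\delta^2\int K^2$.

*Theorem 2(ii).* We keep $m\mu$ fixed and vary the design, using the moment-matching method of Lepski, Nemirovski and Spokoiny (1999). For $\eta\in[0,1/2]^N$, take $\mu_\eta=\mu_0+\sum_b\eta_b\nu_b$, and use $y_{bi}=(1+\eta_b\tau_i)^{-1}$ in (6.14). Then

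$$m\mu_\eta=\delta\mu_0,\qquad\sigma^2=1-\frac{\delta^2}N\sum_b\frac1{1-\eta_b^2}.$$

Fix $a>0$ and an integer $d$, and take $h\asymp n^{-(1+a)/(2\beta+1)}$. Since $(1-u^2)^{-1}$ is not a polynomial, some finitely supported signed measure on $[0,1/2]$ annihilates all polynomials of degree at most $d$ but not this function. Normalize its positive and negative parts to get probability measures $\Lambda_0$ and $\Lambda_1$.

Draw the $\eta_b$ independently from $\Lambda_0$ or from $\Lambda_1$. Under these two priors, the means of $\sigma^2$ differ by $c_d\delta^2$ with $c_d>0$, while its standard deviations are $O(\delta^2/\sqrt N)$.

Change the prior one block at a time, conditioning on the other blocks. The density of one observation is $p+\eta_bg$, where $g=(f_\varepsilon*\nu_b)/2$ and $p$ corresponds to $\eta_b=0$. By Lemma 3 and (6.13),

$$\kappa:=\sum_y\int g^2/p\le Ch^{2\beta+1}\le Cn^{-1-a}.$$

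By the Cauchy–Schwarz inequality with weight $p^{\otimes n}$, the squared $L^1$ distance between the two mixtures is at most

$$\sum_{i>d}\binom ni\kappa^i\Big\{\int u^i\,d(\Lambda_1-\Lambda_0)(u)\Big\}^2\le C_dn^{-ad}.$$

After all $N\le n^{1+a}$ changes, the total variation distance is $O(Nn^{-ad/2})$. This tends to zero if $d$ is large enough. An estimator with error $o(\delta^2)$ would distinguish the priors, so the risk is at least $cn^{-2s(1+a)/(2\beta+1)}$. Since $a>0$ was arbitrary, the proof is complete. ∎

### 6.5 Proof of Corollary 1

Write $\sigma^2(W)=E\operatorname{var}(W\mid X^\circ)$. Under (3.1),

$$\theta=\frac{\sigma^2(Y+Z)-\sigma^2(Y-Z)}{4\sigma^2(Z)}.$$

Estimate the three terms by (2.6), and truncate the estimate of $\sigma^2(Z)$ from below at $v_0$. Theorem 2(i) gives the upper bound.

For the lower bound, use the design $\mu_0$ and let $Y,Z\in\{-1,1\}$. In the first model, $(Y,Z)$ is independent of $X^\circ$, with zero means and correlation $\delta^2$. Then $\theta=\delta^2$. In the second, $Y$ and $Z$ are independent given $X^\circ$, each with mean $m_\xi(X^\circ)$. Then $\theta=0$.

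Since $m_\xi^2=\delta^2$ on the design, the two densities are

$$p_0=\tfrac14(1+\delta^2yz)\,f_\varepsilon*\mu_0,\qquad p_\xi=p_0+\tfrac14(y+z)\,f_\varepsilon*(m_\xi\mu_0).$$

Thus (6.15) holds with $H$ multiplied by $2/(1+\delta^2)$, giving the bound $cn^{-4s/(4s+4\beta+1)}$. Comparing correlations $0$ and $n^{-1/2}$ in the first model gives $cn^{-1/2}$. ∎

### 6.6 Proof of Theorem 3

For a polynomial $g$, put $g^*(x)=Eg(x+\sqrt{-1}\,\varepsilon)$. Then (2.1) holds, and the correction of $x^i$ has conditional second moment at most $(Ci)^i$.

Let $\mathcal G$ contain the polynomials of degree at most $d$ that are bounded by $2A$ on $[0,1]$. Their coefficients are bounded by $C^d$. Let $\hat L(g)$ be the sample average of $Y^2-2Yg^*(X)+(g^2)^*(X)$. For $d=\lfloor\log n/(5\log\log n)\rfloor$,

$$E\sup_{g\in\mathcal G}\big|\hat L(g)-\sigma^2-\|g-m\|_\mu^2\big|^2\le(Cd)^{2d}/n\le n^{-1/2}.$$

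Jackson's theorem provides $g\in\mathcal G$ with $\sup_{[0,1]}|g-m|\le Cd^{-s}$. Hence $\min_{\mathcal G}\hat L$ has root mean squared error $O(d^{-2s})$.

Conversely, take $d=\lceil3\log n/\log\log n\rceil$. Let $dX^\circ$ be binomial with parameters $d$ and $1/2$, and let $Y=\pm1$. Using bumps as in (6.14), choose $m(i/d)=(-1)^ic_0d^{-s}$. The measure $m\mu$ annihilates polynomials of degree below $d$. Jensen's inequality gives $f_\varepsilon*\mu(x)\ge cf_\varepsilon(x-1/2)$.

By the Hermite expansion, the $\chi^2$ distance from the model with $m=0$ is, per observation, at most

$$C\sum_{i\ge d}\frac{\{\int(x-1/2)^im\,d\mu\}^2}{\sigma_0^{2i}\,i!}\le n^{-2}.$$

Both models have constant conditional variance, and the two variances differ by $c_0^2d^{-2s}$. ∎

### 6.7 Proof of Theorem 4

Here $\rho=s-1/4\in(\beta,\beta+1/4]$, after the replacement of $s$ in Section 2.3. Proposition 1 gives $\|\hat m^{(i)}-m\|_\mu=o_P(1)$ and

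$$\sqrt n\,(\|B\|_\mu^2+\|\Sigma\|_{HS})\lesssim\sqrt n\,2^{-2Js}+\Big[\sum_j\{\pi_j(1+j)2^{-j(\rho-\beta)}\}^{1/2}\Big]^2 .$$

The first term tends to zero. For fixed $\mu$ and $j$, the finitely many matrices $G_{jb}$ do not depend on $n$, and $\lambda_j\to0$. Hence $\pi_j=o_P(1)$ by Proposition 1(a). Also $\sup_j\pi_j\le\Gamma=O_P(1)$, so the whole sum is $o_P(1)$. By (6.12), the inner product in (2.7) is $o_P(n^{-1/2})$.

Now condition on the two fits, and choose $\alpha\in(\beta,\rho)$. By Proposition 1(c), the two corrected functions in $L_i$ have Sobolev norms of order $\alpha-\beta$ that are bounded in probability. By Sobolev embedding, so are their $L^p$ norms for some $p\in(2,4]$. Since $f_\varepsilon$ is bounded and $EY^4<\infty$, the variables $L_i^2$ are conditionally uniformly integrable on events of probability arbitrarily close to one.

By (2.1) and the consistency of the fits, the conditional standard deviation of $L_i$ is at least

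$$\inf_cE\big|\{Y-m(X^\circ)\}^2-c\big|-o_P(1).$$

The infimum is positive by assumption. Lindeberg's theorem therefore applies to the conditionally centered $L_i$. Uniform integrability also shows that the ratio of $\hat V^2$ to their conditional variance tends to one in probability. Slutsky's theorem completes the proof. ∎
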